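# Tensor Factor Model Estimation without Signal Cancellation or Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Chen, Yang and Zhang (2024) estimate the loading spaces of a Tucker factor model for tensor time series by two iterative projection methods. The guarantee for the first needs a signal far above the computational threshold. The guarantee for the second reaches the threshold only if the autocovariances of the factors do not cancel. Both deteriorate when strong and weak factors are mixed. We remove these restrictions, for noise with unknown and time-varying cross-sectional correlation. A weighted projection step gives an error bound that involves no condition number and contains their limiting bound for the first method. A diagonal-free initial estimator reaches the threshold whether or not the signal cancels. For a class of stationary Gaussian factors with unequal strengths and diverging ranks, we attain a lower bound that holds separately for each factor law and each mode. Neither the threshold nor the rate has a logarithmic factor.

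## 1. Introduction

Trade flows, transport networks and brain images are recorded as time series of arrays, often with many more entries than time points. Factor models reduce such data to a few latent series. Extending the vector model of Lam, Yao and Bathia (2011), Chen, Yang and Zhang (2022) studied
$$\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad t=1,\dots,T. \tag{1.1}$$
Here $K\ge2$, the $d_k\times r_k$ loading matrix $A_k$ has full column rank, and the noise is independent over time. The targets are the column spaces of the $A_k$. Their estimator TOPUP unfolds the lagged autocovariance tensor along mode $k$. Their estimator TIPUP first takes a trace over the other modes.

Han, Chen, Yang and Zhang (2024), henceforth HCYZ, alternated these estimators with projections and obtained the faster methods iTOPUP and iTIPUP. Their main theorems leave two gaps.

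The first gap concerns the required signal. Let $d=\prod_kd_k$. For fixed ranks, noise level $\sigma$ and factors of common strength $\lambda$, they require
$$\frac{\lambda^2}{\sigma^2}\gtrsim\frac dT+\frac d{\sqrt{Td_{\min}}}\ \ \text{(iTOPUP)},\qquad\frac{\lambda^2}{\sigma^2}\gtrsim\sqrt{\frac dT}+\frac{d_{\max}}T\ \ \text{(iTIPUP)}. \tag{1.2}$$
The second requirement matches their computational lower bound. It applies only when positive and negative autocovariances do not cancel in the trace.

The second gap concerns the rate. Both error bounds divide the amplitude of the strongest factor by the autocovariance in the weakest direction. Adding a strong factor therefore makes the guarantee worse.

Our starting point is that the Gram matrix of TOPUP at lag $h$ is proportional to
$$\sum_{s,t}W_{st}\,\mathrm{mat}_k(\mathcal X_{s-h})\,\mathrm{mat}_k(\mathcal X_{t-h})^\top,\qquad W_{st}=\langle\mathcal X_s,\mathcal X_t\rangle .$$
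The diagonal of $W$ brings in the noise covariance. The large eigenvalues of $W$, which come from strong factors, amplify the noise. We use weights that avoid these effects and obtain three results.

1. A weighted iteration has an error bound governed by the predictable part of the factors, with no condition number. The limiting iTOPUP bound of HCYZ is a special case (Theorem 3.1 and Proposition 3.1).
2. A diagonal-free estimator starts the iteration under the second requirement in (1.2), with no assumption on cancellation (Theorem 3.2 and Corollary 3.1).
3. For a class of stationary factors with unequal strengths and diverging ranks, we attain the minimax rate for the given factor law in every mode (Corollary 3.2 and Theorem 3.3).

The gains are polynomial. In an example with $n\times n\times n$ arrays and $T=n$, the variance required of the weak factors falls from $n^2$ to $n$. At the old threshold, the error bound falls from $n^{-1/2}$ to $n^{-1}$.

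*Related work.* Our contraction argument and our splitting of time into alternating blocks follow HCYZ; see also Zhang and Xia (2018). Weighting autocovariances by an inverse covariance goes back to Box and Tiao (1977). The closest precedent for our iteration is Qiao, Wang, Yao and Zhang (2025). They use this weighting in vector factor models, with a projection taken from the lag-zero covariance, and suggest tensor extensions. Lyu and Yuan (2025) study temporally weighted PCA for vector panels.

Removing the diagonal of a hat matrix is the idea behind jackknife instrumental variables (Angrist, Imbens and Krueger, 1999; Hansen and Kozbur, 2014). Cai et al. (2021) and Zhang, Cai and Wu (2022) delete or impute the diagonal in PCA. Zhou and Chen (2025) remove the condition number there, for noise with independent entries. Zhao and Chen (2026) combine imputation with autocovariances when the noise covariance has a known sparse support.

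For Tucker models, Barigozzi et al. (2022) and Chen and Lam (2024) allow serially dependent noise, which we do not. They use lag-zero covariances, in which the noise covariance does not average out. Chang, Huang, Yao and Yu (2026) develop projection iterations for CP models.

Section 2 defines the estimators and Section 3 states their properties. Section 4 gives the matrix lemma behind the diagonal-free estimator, and Section 5 concludes. The proofs are in the appendices.

## 2. Tensor Factor Model by Weighted Projection

### 2.1 Notation and preliminaries

Put $r=\prod_kr_k$, $d_{-k}=d/d_k$, $r_{-k}=r/r_k$, and
$$d^*=\sum_kd_kr_k,\qquad p_k=d_k+rr_{-k}.$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{eig}_{\min}$ for the smallest eigenvalue. A square matrix is *hollow* if its diagonal is zero, and $\mathrm{off}(A)$ is $A$ with its diagonal set to zero.

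Suppose the rows of $A$ are indexed by $(i_1,\dots,i_K)$. Then $\mathrm{mat}_k(A)$ has rows indexed by $i_k$ and columns indexed by all remaining indices of $A$. With $\mathrm{tr}_{-k}$ the partial trace over the modes other than $k$,
$$\mathrm{mat}_k(A)\mathrm{mat}_k(A)^\top=\mathrm{tr}_{-k}(AA^\top),\qquad\|\mathrm{mat}_k(AB)\|\le\|\mathrm{mat}_k(A)\|\,\|B\|.$$
For a Kronecker product $V=V_1\otimes\cdots\otimes V_K$, the matrix $V_{[k]}$ has $V_k$ replaced by $I_{d_k}$, and $V_{-k}$ has it omitted.

### 2.2 Tensor factor model

Let $U_k$ be an orthonormal basis of the column space of $A_k$, and put $P_k=U_kU_k^\top$ and $U=\otimes_kU_k$. In vector form, (1.1) is
$$x_t=Uf_t+e_t,\qquad f_t\in\mathbb R^r.$$
The ranks are known. We use lags $1,\dots,h_0$ with $h_0\le T/4$, and for $h\ge0$ we put
$$\hat\Sigma_h=\frac1T\sum_{t=h+1}^Tx_{t-h}x_t^\top,\qquad\Phi_h=\frac1T\sum_{t=h+1}^Tf_{t-h}f_t^\top .$$

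### 2.3 Estimating procedures

Both procedures have a ridge parameter $\alpha\in(0,\infty]$. The choice $\alpha=\infty$ needs no tuning.

**(i) Weighted projection.** Given estimates $\hat U_j^{(m)}$ with orthonormal columns, let $\hat U=\otimes_j\hat U_j^{(m)}$. Put $\hat Q=\hat U^\top\hat\Sigma_0\hat U+\alpha I$, or $\hat Q=I$ if $\alpha=\infty$. For each $k$, let $\hat U_k^{(m+1)}$ consist of the top $r_k$ left singular vectors of
$$\hat S_k=h_0^{-1/2}\Big(\mathrm{mat}_k\big(\hat U_{[k]}^\top\hat\Sigma_h\hat U\hat Q^{-1/2}\big),\ h=1,\dots,h_0\Big). \tag{2.1}$$
We write $L^{(m)}=\max_k\|\hat U_k^{(m)}\hat U_k^{(m)\top}-P_k\|$.

**(ii) Diagonal-free estimator $\mathrm{DF}(V,\alpha)$.** Here $V$ is either $I_d$ or a Kronecker product of preliminary loading estimates. For each lag $h$, split $\{h+1,\dots,T\}$ into two *blocks* according to the parity of $\lfloor t/h\rfloor$. Each block $\mathcal T$ has at least $T/4$ elements and is disjoint from $\mathcal T-h$.

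Let $Z$ have rows $x_t^\top V$, $t\in\mathcal T$. Let $W^{\mathcal T}$ maximize
$$\big\langle W,\ I+ZZ^\top/(T\alpha)\big\rangle+\log\det(I-W) \tag{2.2}$$
over hollow symmetric $W\prec I$. If $\alpha=\infty$, take $W^{\mathcal T}=\mathrm{off}(ZZ^\top)$. The estimate of $U_k$ consists of the top $r_k$ eigenvectors of
$$\hat G_k=\frac1{h_0T}\sum_{h,\mathcal T}\ \sum_{s,t\in\mathcal T}W^{\mathcal T}_{st}\,\mathrm{mat}_k(V_{[k]}^\top x_{s-h})\,\mathrm{mat}_k(V_{[k]}^\top x_{t-h})^\top ,$$
and $\hat P_k$ is the projection onto their span.

**Remark 2.1.** Without the hollow constraint, (2.2) gives the ridge hat matrix $ZZ^\top(ZZ^\top+T\alpha I)^{-1}$. With it, the objective is strictly concave on a bounded set and tends to $-\infty$ at the boundary, so there is a unique maximizer. Such problems can be solved to any accuracy in polynomial time (Vandenberghe, Boyd and Wu, 1998). As with the SVD, we treat the solution as exact.

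## 3. Theoretical Properties

### 3.1 Notation

For $\nu>0$ define
$$\Gamma_k=\mathrm{tr}_{-k}(\Phi_0),\qquad\Psi_k(\nu)=\frac1{h_0}\sum_{h=1}^{h_0}\mathrm{tr}_{-k}\big\{\Phi_h(\Phi_0+\nu I)^{-1}\Phi_h^\top\big\},\qquad\mu_k^2(\nu)=\mathrm{eig}_{\min}\Psi_k(\nu).$$
The matrix $\Psi_k(\nu)\preceq\Gamma_k$ measures the part of the mode-$k$ factor variance that is explained by ridge regression of $f_{t-h}$ on $f_t$. Our measure of signal strength is $\mu_k(\nu)$.

Put $\gamma^2=\|\Phi_0\|$, $\gamma_k^2=\|\Gamma_k\|$ and $\gamma_*=\max(\gamma,\gamma_1,\dots,\gamma_K)$. With $w_h=T/(T-h)$, the TOPUP and TIPUP strengths of HCYZ are given by
$$\lambda_k^4=\mathrm{eig}_{\min}\frac1{h_0}\sum_hw_h^2\,\mathrm{tr}_{-k}(\Phi_h\Phi_h^\top),\qquad\lambda_k^{*4}=\mathrm{eig}_{\min}\frac1{h_0}\sum_hw_h^2\,\mathrm{tr}_{-k}(\Phi_h)\,\mathrm{tr}_{-k}(\Phi_h)^\top .$$
The largest leverage of a time point within its block is
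$$\ell(\nu)=\max_{\mathcal T}\max_{t\in\mathcal T}f_t^\top\Big(\sum_{s\in\mathcal T}f_sf_s^\top+T\nu I\Big)^{-1}f_t .$$
Finally, $z\in[1,d_{\min}]$ is a confidence parameter and $y=r+z+\log T$. Results that involve DF assume $\log T\le d$, so that $y\le3d$.

### 3.2 General error bounds

**Assumption 1.** Given the factor process, the $e_t$ are independent and $\mathbb E\exp(v^\top e_t)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^d$.

This includes the Gaussian assumption of HCYZ. In this subsection the factor path is arbitrary and probabilities are conditional on it. The constants $C_0,C_1,C_2\ge1$ depend only on $K$.

**Theorem 3.1.** *Suppose Assumption 1 holds. Put $\nu_*=\sigma^2\{1+(d^*+\max_kp_k)/T\}$ and run (2.1) with $\alpha\in[C_0\nu_*,\infty]$. Let $\nu\ge\max\{C_0\nu_*,\min(\alpha,\gamma^2)\}$ be any finite number such that*
$$T\Psi_k(\nu)\succeq C_0\sigma^2\big\{(p_k+d^*)I+d^*\nu^{-1}\Gamma_k\big\}\quad\text{for all }k. \tag{3.1}$$
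*Then, on an event of probability at least $1-h_0e^{-d_{\min}}$, every start with $L^{(0)}\le1/2$ satisfies*
$$L^{(m)}\le C_1\max_k\frac{\sigma\sqrt{p_k}}{\sqrt T\,\mu_k(\nu)}+4^{-m}L^{(0)}\quad\text{for all }m\ge0. \tag{3.2}$$

The start may depend on the data. The next theorem supplies one, and its second part removes the ranks from the numerator of the rate.

**Theorem 3.2.** *Suppose Assumption 1 holds. Let $\nu\ge C_0\sigma^2$ and $q=y+T\ell(\nu)$. Take $\alpha=\nu$; if $\nu\ge\gamma^2$, then $\alpha=\infty$ is also allowed. Each conclusion below holds for all $k$ with probability at least $1-h_0e^{-z}$.*

*(i) Put $\chi=\sqrt{dr}+\sigma^2d/\nu$. If*
$$T\Psi_k(\nu)\succeq C_0\big\{(q+\sigma^4d/\nu^2)\Gamma_k+\sigma^2(d_k+\chi)I\big\}\quad\text{for all }k, \tag{3.3}$$
*then $\mathrm{DF}(I_d,\alpha)$ satisfies*
$$\|\hat P_k-P_k\|\le C_1\Big\{\frac{\sigma\sqrt{d_k}}{\sqrt T\,\mu_k(\nu)}+\frac{\sigma^2\chi}{T\mu_k^2(\nu)}\Big\}\le\frac12 .$$

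*(ii) Let $V=\otimes_jV_j$, where the $V_j$ are fixed $d_j\times r_j$ matrices with orthonormal columns and $\|V_jV_j^\top-P_j\|\le1/2$. If*
$$T\Psi_k(\nu)\succeq C_0\{q\Gamma_k+\sigma^2p_kI\}\quad\text{for all }k, \tag{3.4}$$
*then $\mathrm{DF}(V,\alpha)$ satisfies $\|\hat P_k-P_k\|\le C_1\sigma\sqrt{d_k/T}/\mu_k(\nu)$.*

**Remark 3.1.** These conditions compare $\Psi_k(\nu)$ with $\Gamma_k$ direction by direction. They never compare a weak direction with a strong one. For well-spread factors $q$ is of order $y$, and the term $q\Gamma_k$ asks for an explained fraction of variance above roughly the chance level $r/T$.

The following proposition translates Theorem 3.1 into the quantities of HCYZ.

**Proposition 3.1.** *(i) For every $\nu>0$,*
$$\mu_k^2(\nu)\ge\frac9{16}\max\Big\{\frac{\lambda_k^4}{\gamma^2+\nu},\ \frac{\lambda_k^{*4}}{\gamma_k^2+r_{-k}\nu}\Big\}.$$

*(ii) Suppose that*
$$T\lambda_k^4\ge C_2\sigma^2(\gamma^2+\gamma_k^2+\sigma^2)(p_k+d^*)\quad\text{for all }k. \tag{3.5}$$
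*Then Theorem 3.1 applies to every $\alpha\in[C_0\nu_*,\infty]$ with $\nu=C_0(\gamma^2+\sigma^2)$. The first term in (3.2) is at most a constant times*
$$R=\max_k\lambda_k^{-2}\sigma(\gamma+\sigma)\sqrt{p_k/T}.$$

*(iii) If $r_j\le d_{-j}$ for all $j$, then (3.5) follows from*
$$T\lambda_k^4\ge(2K+3)C_2\,\sigma^2\big(dr_{-k}\gamma_k^2+d_{-k}r\gamma^2+\sigma^2dd_{-k}\big)\quad\text{for all }k. \tag{3.6}$$

### 3.3 Estimation without tuning

**Corollary 3.1.** *Suppose Assumption 1 and (3.5) hold, and that for all $k$*
$$T\lambda_k^4\ge C_2\Big\{\sigma^4d+\sigma^2\gamma_*^2d_k+\gamma_*^2\big(y\gamma_*^2+\max_t\|f_t\|^2\big)\Big\}. \tag{3.7}$$
*Start from $\mathrm{DF}(I_d,\infty)$ and iterate with $\alpha=\infty$. Then $L^{(m)}\le C_2R+4^{-m}$ for all $m$, with probability at least $1-2h_0e^{-z}$.*

Consider the fixed-rank setting of [HCYZ, Assumption 2(i)]. There $h_0$ is fixed, the $A_k$ have bounded condition numbers, and the sample autocovariances of $\mathcal F_t$ at lags $0,\dots,h_0$ converge in probability. The limiting TOPUP matrix has rank $r_k$. Let $\lambda=\prod_k\|A_k\|$ and let $T,d_{\min}\to\infty$. Then, with probability tending to one, Corollary 3.1 gives
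$$\frac{\lambda^2}{\sigma^2}\ge C\Big(\sqrt{\frac dT}+\frac{d_{\max}}T\Big)\quad\Longrightarrow\quad L^{(m)}\le C\Big(\frac\sigma\lambda+\frac{\sigma^2}{\lambda^2}\Big)\sqrt{\frac{d_{\max}}T}+4^{-m}, \tag{3.8}$$
where $C$ does not depend on $T$, $\lambda$, $\sigma$ or the $d_k$. This is the iTIPUP guarantee without the no-cancellation condition [HCYZ, Assumption 2(ii)].

### 3.4 Unequal strengths and diverging ranks

For stationary factors, let $\bar\Phi_h=\mathbb Ef_{t-h}f_t^\top$ and $\bar\Gamma_k=\mathrm{tr}_{-k}(\bar\Phi_0)$. Define
$$\mathcal I_{k,h}(\nu)=\mathrm{tr}_{-k}\{\bar\Phi_h(\bar\Phi_0+\nu I)^{-1}\bar\Phi_h^\top\},\qquad\bar\Psi_k(\nu)=\frac1{h_0}\sum_{h=1}^{h_0}\mathcal I_{k,h}(\nu),$$
$$\theta_k^2=\frac{\mathrm{eig}_{\min}\bar\Gamma_k}{r_{-k}},\qquad\iota_k^2=\mathrm{eig}_{\min}\sum_{h\in\mathbb Z}\mathcal I_{k,h}(\sigma^2).$$
Thus $\theta_k^2$ is the average factor variance in the weakest mode-$k$ direction. The quantity $\iota_k^2$ measures the information about $P_k$ in all lags, including lag zero.

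**Assumption 2.** For some $c_0\in(0,1)$:

(a) $f_t=\Lambda g_t$, where $\Lambda$ is any $r\times r$ matrix and $g_t$ is a centered stationary Gaussian process with $\mathrm{Var}(g_t)=I$. The covariance matrix of $(g_1,\dots,g_T)$ has its eigenvalues in $[c_0,1/c_0]$.

(b) $h_0\le1/c_0$, and $\bar\Psi_k(\nu)\succeq c_0\sum_{h\in\mathbb Z}\mathcal I_{k,h}(\nu)$ for all $k$ and $\nu>0$.

Part (b) says that the lags in use carry a fixed share of the information. For example, let the columns of $\Lambda$ be orthogonal with arbitrary lengths, possibly zero. Let the coordinates of $g_t$ be independent AR(1) or MA(1) series whose coefficients lie in $(-1,1)$ and are bounded away from $0$ and $\pm1$. Then Assumption 2 holds for any signs of the coefficients.

**Corollary 3.2.** *Under Assumptions 1 and 2 there are $C_3,C_4$, depending only on $K$ and $c_0$, with the following property. Suppose $T\ge C_4ry$ and, for all $k$, $rr_{-k}\le d$ and*
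$$\frac{\theta_k^2}{\sigma^2}\ge C_4\Big(\sqrt{\frac d{Tr_{-k}}}+\frac{d_k\sqrt{r_k}}T\Big). \tag{3.9}$$
*Put $\alpha_0=C_3\sigma^2(1+\sqrt{dr/T})$. Each statement below holds with probability at least $1-3h_0e^{-z}$.*

*(i) Compute $V$ by $\mathrm{DF}(I_d,\alpha_0)$ on the first half of the sample, and apply $\mathrm{DF}(V,C_3\sigma^2)$ to the second half. Then*
$$\|\hat P_k-P_k\|\le C_4\frac{\sigma\sqrt{d_k}}{\sqrt T\,\iota_k}\quad\text{for every }k.$$

*(ii) Suppose also that $rr_{-k}\le d_k$ and $\theta_k^2\ge C_4\sigma^2d^*/T$ for all $k$. On the full sample, start from $\mathrm{DF}(I_d,\alpha_0)$ and iterate with $\alpha=C_3\sigma^2(1+d^*/T)$. Then $L^{(m)}\le C_4\max_k\sigma\sqrt{d_k/T}/\iota_k+4^{-m}$.*

No upper bound on any factor variance is needed. For equal dimensions, part (i) allows all ranks up to $\sqrt{d_k}$.

### 3.5 Comparisons

**With iTOPUP.** Up to constants, the first of the two conditions in [HCYZ, Theorem 3.1] implies (3.6). They show that it also gives $L^{(0)}\le1/2$ for the TOPUP start. Their limiting rate $R^{(\mathrm{ideal})}$ is at least $R$ and contains further rank-dependent terms. So when $r_j\le d_{-j}$, Proposition 3.1 recovers their limiting bound from their first condition alone, up to constants and a factor $h_0$ in the exceptional probability.

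**With iTIPUP.** The ideal rate in [HCYZ, Theorem 3.2] is $\lambda_k^{*-2}\sigma(\gamma_k+\sigma\sqrt{r_{-k}})\sqrt{d_k/T}$. By Proposition 3.1(i), the rate in Theorem 3.2(ii) with $\nu=C_0\sigma^2$ is never of larger order. For diverging ranks, however, their conditions do not imply ours. When there is no cancellation, their signal requirement can be lower than (3.9) by a power of the ranks, and they allow smaller $T$.

**An example.** Let $K=3$, $d_k=T=n$, $r_k=3$ and $\sigma=1$, with $h_0$ fixed. The core entry $(1,1,1)$ has variance $\lambda_0^2$. The eight entries $(a,b,c)\in\{2,3\}^3$ have variance $\lambda^2\le\lambda_0^2$, and the rest vanish. The entries are independent Gaussian MA(1) series with lag-one autocorrelation $(-1)^{a+b+c}\,2/5$.

Evaluating the definitions at the second coordinate vector gives
$$\lambda_k^2=O_P(\lambda^2+\lambda\lambda_0n^{-1/2}),\qquad\lambda_k^{*2}=O_P(\lambda^2n^{-1/2}).$$
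The conditions of HCYZ require $\lambda_k^2\gtrsim n\lambda_0+n^2$ for the TOPUP start and $\lambda_k^{*2}\gtrsim\lambda_0+n$ for the TIPUP start. The table lists the order of $\lambda^2$ that their conditions force, and the order that suffices here.

| Result | $\lambda_0=\lambda$ | $\lambda_0^2=n^3$ |
|---|---|---|
| HCYZ, Theorem 3.1 | $n^2$ | $n^{5/2}$ |
| HCYZ, Theorems 3.2 and 3.3 | $n^{3/2}$ | $n^2$ |
| Corollary 3.2 | $n$ | $n$ |

When $\lambda_0^2=n^3$ and $\lambda^2\asymp n^2$, their error bounds are at least of order $n^{-1/2}$. Ours is of order $n^{-1}$.

### 3.6 Computational and statistical lower bounds

Take fixed ranks and $T\le d_k\lesssim T$. By [HCYZ, Theorem 3.4], the hypergraphic planted clique hypothesis rules out consistent polynomial-time estimation when $\lambda^2/\sigma^2\le d^{-\vartheta}\sqrt{d/T}$ for some $\vartheta>0$. In this regime the thresholds (3.8) and (3.9) therefore cannot be lowered by a power of $d$.

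The statistical lower bound of HCYZ concerns the worst case over factors of equal strength. The next bound holds for each factor law and matches Corollary 3.2(i).

**Theorem 3.3.** *Fix a factor law satisfying Assumption 2(a), and fix $U_j$ for $j\ne k$. Let the noise entries be i.i.d. $N(0,\sigma^2)$, independent of the factors. If $d_k\ge\max(32,2r_k)$, then for some $c>0$ depending only on $c_0$,*
$$\inf_{\hat P}\sup_{U_k}\ \mathbb P\Big\{\|\hat P-P_k\|\ge c\min\Big(1,\frac{\sigma\sqrt{d_k}}{\sqrt T\,\iota_k}\Big)\Big\}\ge\frac13 .$$

## 4. A Decomposition of Hollow Weight Matrices

The following deterministic lemma splits the maximizer of (2.2) into a bounded positive semidefinite part and a small remainder. For the maximizer, it places no bound on $\|A\|$. This is what allows arbitrarily strong factors.

**Lemma 4.1.** *Let $A$ be $n\times r$ and let $\Xi$ be hollow and symmetric with $\|\Xi\|\le1/10$. Suppose*
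$$\eta_t:=\{A(I+A^\top A)^{-1}A^\top\}_{tt}+(\Xi^2)_{tt}\le1/10\quad\text{for all }t.$$
*Let $W$ maximize $\langle W,I+AA^\top+\Xi\rangle+\log\det(I-W)$ over hollow symmetric $W\prec I$. If $\|A\|\le2$, then $W=\mathrm{off}(AA^\top+\Xi)$ is also allowed.*

*Then $W=W_1+W_2$, and there is a diagonal $\Delta$ with $|\Delta_{tt}|\le5\eta_t$, such that for $\Xi'=\Xi+\Delta$ and all $v,b$,*
$$\|W_1v\|\le2\|\Xi'v\|,\qquad|v^\top W_1v|\le|v^\top\Xi'v|+2\|\Xi'v\|^2, \tag{4.1}$$
$$0\preceq W_2\preceq4I,\qquad v^\top W_2v\ge2v^\top Ab-\|b\|^2-3\|Ab\|^2-4\|\Xi'v\|^2. \tag{4.2}$$
*Moreover $\|W\|\le6$ and $\|W\|_F\le8(\sqrt r+\|\Xi\|_F)$.*

## 5. Summary

The signal requirement of TIPUP and the robustness of TOPUP to cancellation can be had together, and the error need not depend on the strongest factor. The first improvement needs no tuning. The second needs a value of $\sigma$ for which Assumption 1 holds. We have not shown that the dependence of (3.9) on diverging ranks is optimal, and we have not treated rank selection.

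## References

- Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* 14, 57–67.
- Barigozzi, M., He, Y., Li, L. and Trapani, L. (2022). Statistical inference for large-dimensional tensor factor model by iterative projections. arXiv:2206.09800.
- Box, G. and Tiao, G. (1977). A canonical analysis of multiple time series. *Biometrika* 64, 355–365.
- Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices. *Ann. Statist.* 49, 944–967.
- Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.
- Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117, 94–116.
- Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. *Ann. Statist.* 52, 364–391.
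- Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52, 2641–2667. arXiv:2006.02611.
- Hansen, C. and Kozbur, D. (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. *J. Econometrics* 182, 290–308.
- Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 901–918.
- Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
- Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.
- Vandenberghe, L., Boyd, S. and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.* 19, 499–533.
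- Zhang, A., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50, 53–80.
- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64, 7311–7338.
- Zhao, D. and Chen, J. (2026). Factor model estimation for high-dimensional time series with heteroskedastic noise. arXiv:2610.00766.
- Zhou, Y. and Chen, Y. (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. *Ann. Statist.* 53. arXiv:2303.06198.

## Appendix A. Proof of Theorem 3.1

In all proofs we rescale so that $\sigma=1$. In Appendices A and B, the constants $c,C>0$ depend only on $K$, and $C_0$ is chosen last. The concentration bounds come from Lemma E.1.

Fix $k$. For $u\in\mathbb R^{r_k}$, let $J_u=I_{r_1}\otimes\cdots\otimes u\otimes\cdots\otimes I_{r_K}$, so that $u^\top\mathrm{tr}_{-k}(A)w=\mathrm{tr}(J_u^\top AJ_w)$. Let $m_{u,h}$, $F_h$ and $E_h$ have rows $f_{t-h}^\top J_u$, $f_t^\top$ and $e_t^\top$, for $h<t\le T$. Put
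$$\beta_{u,h}=(\Phi_0+\nu I)^{-1}\Phi_h^\top J_u,\qquad s_{u,h}^2=\mathrm{tr}\{\beta_{u,h}^\top(\Phi_0+\nu I)\beta_{u,h}\}.$$
Write $\|u\|_\Gamma^2=u^\top\Gamma_ku$ and $\|u\|_\Psi^2=u^\top\Psi_k(\nu)u$. The definitions give
$$\|m_{u,h}\|_F^2\le T\|u\|_\Gamma^2,\qquad\langle m_{u,h},F_h\beta_{u,h}\rangle=Ts_{u,h}^2,\qquad\frac1{h_0}\sum_hs_{u,h}^2=\|u\|_\Psi^2. \tag{A.1}$$
Also $\|F_h\beta_{u,h}\|_F^2+T\nu\|\beta_{u,h}\|_F^2\le Ts_{u,h}^2$. The Cauchy–Schwarz inequality then shows $\Psi_k(\nu)\preceq\Gamma_k$.

Let $\mathcal V$ be the set of products $\otimes_jV_j$ with $V_j\in\mathbb R^{d_j\times r_j}$ and $\|V_j\|\le1$. We bound one update, uniformly over inputs with error $L\le1/2$.

Rotating the columns of $\hat U_j$ does not change $\hat S_k\hat S_k^\top$, so we may assume $\|\hat U_j-U_j\|\le\sqrt2L$. Put $O_j=U_j^\top\hat U_j$ and $O=\otimes_jO_j$. The singular values of each $O_j$ lie in $[\sqrt3/2,1]$.

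**Step 1: the weight matrix.** Lemma E.1(a),(c) gives
$$\sup_{V\in\mathcal V}\|E_0V\|^2\le C(T+r+d^*)\le T\alpha/2.$$
For finite $\alpha$ we have $\hat Q=T^{-1}(F_0O+E_0\hat U)^\top(F_0O+E_0\hat U)+\alpha I$. Since $\frac12\|a\|^2-\|b\|^2\le\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,
$$\tfrac12(O^\top\Phi_0O+\alpha I)\preceq\hat Q\preceq2(O^\top\Phi_0O+\alpha I).$$
If $\alpha>\nu$, then $\gamma^2\le\nu$. In that case replace $\hat Q$ by $(\nu/\alpha)\hat Q\succeq\nu I$, or by $\nu I$ if $\alpha=\infty$. This does not change the update. In all cases we now have
$$\tfrac12(O^\top\Phi_0O+\nu_*I)\preceq\hat Q\preceq2(O^\top\Phi_0O+\nu I). \tag{A.2}$$

**Step 2: the noise.** Split $x_{t-h}=Uf_{t-h}+e_{t-h}$ in $\hat\Sigma_h$, and write $\hat S_k=S+S'$ accordingly. Choose $b_t\in\mathbb R^r$ with $f_t=\sqrt T\Phi_0^{1/2}b_t$ and $\sum_tb_tb_t^\top\preceq I$. For $V,V'\in\mathcal V$ define the $d_k\times rr_{-k}$ matrices
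$$\mathcal A_h(V)=\mathrm{mat}_k\Big(V_{[k]}^\top\sum_te_{t-h}b_t^\top\Big),\qquad\mathcal B_h(V,V')=\mathrm{mat}_k\Big(V_{[k]}^\top\sum_te_{t-h}e_t^\top V'\Big).$$
By (A.2), $\|\Phi_0^{1/2}O\hat Q^{-1/2}\|^2\le2$ and $\|\hat Q^{-1}\|\le2/\nu_*$. Hence
$$\|S'\|\le\sqrt{2/T}\,\max_h\big\{\|\mathcal A_h(\hat U)\|+(T\nu_*)^{-1/2}\|\mathcal B_h(\hat U,\hat U)\|\big\}.$$

Tested against unit vectors on both sides, $\mathcal A_h$ and $\mathcal B_h$ become $\sum_te_{t-h}^\top Gb_t$ and $\sum_te_{t-h}^\top GV'^\top e_t$, where $\|G\|_F\le1$. The first is a linear form in the noise with coefficient norm at most 1. The second is a quadratic form with zero diagonal blocks, Frobenius norm at most $\sqrt T$ and spectral norm at most 1. Lemma E.1 therefore gives
$$\|\mathcal A_h\|\le C\sqrt a,\qquad\|\mathcal B_h\|\le C(\sqrt{Ta}+a)\le C\sqrt{T\nu_*a},$$
with $a=p_k$ at $V=V'=U$, and with $a=p_k+d^*$ uniformly on $\mathcal V$. Both maps are linear in each Kronecker factor on which they depend. Replacing the $U_j$ by the $\hat U_j$ one at a time yields
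$$\|S'\|\le CT^{-1/2}\big(\sqrt{p_k}+L\sqrt{p_k+d^*}\big). \tag{A.3}$$

**Step 3: the signal.** The columns of $S$ lie in the span of $U_k$. Since the singular values of $O_{-k}$ are at least $c$,
$$\|(U_ku)^\top S\|^2\ge\frac c{h_0}\sum_h\big\|T^{-1}m_{u,h}^\top(F_hO+E_h\hat U)\hat Q^{-1/2}\big\|_F^2 .$$
By (A.2), $\|\hat Q^{1/2}O^{-1}\beta_{u,h}\|_F\le Cs_{u,h}$. Pair the $h$th matrix in the sum with this one. By Cauchy–Schwarz and (A.1),
$$C\|(U_ku)^\top S\|\,\|u\|_\Psi\ge\|u\|_\Psi^2-|\zeta(u,u,\hat UO^{-1})|,$$
where $\zeta(u,w,V)=(h_0T)^{-1}\sum_h\langle m_{u,h},E_hV\beta_{w,h}\rangle$.

The form $\zeta$ is multilinear in $u,w,V_1,\dots,V_K$. For $V\in\mathcal V$ it is linear in the noise, with coefficient norm at most
$$\frac1{h_0T}\sum_h\|m_{u,h}\|_F\|\beta_{w,h}\|_F\le\frac{\|u\|_\Gamma\|w\|_\Psi}{\sqrt{T\nu}} .$$
By (3.1), both $\|\cdot\|_\Gamma$ and $\|\cdot\|_\Psi$ are norms. Apply Lemma E.1(a),(c) with them, and then use (3.1) again:
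$$|\zeta(u,u,\hat UO^{-1})|\le C\sqrt{d^*/(T\nu)}\,\|u\|_\Gamma\|u\|_\Psi\le\tfrac12\|u\|_\Psi^2 .$$
Thus the $r_k$th singular value of $S$ is at least $c\mu_k(\nu)$.

**Step 4: contraction.** Let $\hat P$ be the updated projection. Since $S$ has rank $r_k$, we have $\|(I-\hat P)\hat S_k\|\le\|S'\|$, and so $\|(I-\hat P)S\|\le2\|S'\|$. Hence $\|\hat P-P_k\|\le C\|S'\|/\mu_k(\nu)$. By (A.3) and (3.1),
$$L^{(m+1)}\le C\max_k\frac{\sqrt{p_k}}{\sqrt T\mu_k(\nu)}+\frac14L^{(m)}\le\frac12 .$$
Induction gives (3.2). We used $O(h_0)$ events, and none depends on the input. ∎

## Appendix B. Proof of Theorem 3.2

We treat both parts together, with the following notation.

- In (i): $O=I_r$, $N_t=U^\top e_t$, $\bar e_t=(I-UU^\top)e_t$ and $d'=d$.
- In (ii): $O=U^\top V$, $N_t=V^\top e_t$, $\bar e_t=0$, $d'=0$ and $\chi=\sqrt{d_krr_{-k}}$.

In both cases the singular values of $O$ lie in $[c,1]$. Put $\tau=T\nu$ and $\delta=q/T+d'/(T\nu^2)$. The hypotheses give
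$$\Gamma_k\succeq\Psi_k(\nu)\succeq C_0\delta\,\Gamma_k,\qquad T\mu_k^2(\nu)\ge C_0d_k. \tag{B.1}$$
In particular $\delta\le1/C_0$ and $y\le T$.

**Step 1: the weights of one block.** Fix a lag $h$ and a block $\mathcal T$. Let $F,N,\bar E$ have rows $f_t^\top,N_t^\top,\bar e_t^\top$, $t\in\mathcal T$, and put
$$A=\tau^{-1/2}(FO+N),\qquad\Xi=\tau^{-1}\mathrm{off}(\bar E\bar E^\top).$$
Then $ZZ^\top/\tau$ and $AA^\top+\Xi$ agree off the diagonal. If $\alpha=\infty$, we divide all weights by $\tau$, which does not change the estimator.

Let $\mathcal L$ be the column space of the matrix with rows $f_{t-h}^\top$, $t\in\mathcal T$. It is fixed and has dimension at most $r$. Lemma E.1(a),(c) and a union bound over $t$ give, for all $t\in\mathcal T$ and all unit $v\in\mathcal L$,
$$\|N\|^2\le CT\le\tau/2,\qquad\|N_t\|^2+\|N^\top v\|^2\le Cy,$$
$$\|\bar E\|^2\le C(T+d),\qquad\|\bar e_t\|^2+\|\bar E^\top v\|^2\le Cd',\qquad\tau^2(\Xi^2)_{tt}\le CTd'.$$
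For the last bound, condition on $\bar e_t$ and bound the norm of the vector $(\bar e_s^\top\bar e_t)_{s\ne t}$.

In case (i), for unit vectors $v,v'$, the quadratic form $\tau v^\top\Xi v'$ has matrix $\mathrm{off}(vv'^\top)\otimes I_d$. Its Frobenius norm is at most $\sqrt d$ and its spectral norm is at most 2. Lemma E.1(b),(c) and $y\le3d$ give
$$\tau\|\Xi\|\le C(\sqrt{dT}+T),\qquad\tau|v^\top\Xi v|\le C\sqrt{dy}\le C\tau\delta\quad\text{for unit }v\in\mathcal L .$$
We also have $\tau\|\Xi v\|\le C\sqrt{dT}$ for unit $v\in\mathcal L$. If $T\le d$, this follows from the bound on $\|\Xi\|$. If $T>d$, it follows from
$$\tau\|\Xi v\|\le\|\bar E\|\|\bar E^\top v\|+\max_t\|\bar e_t\|^2.$$
In case (ii), $\Xi=0$.

Since $\|N\|^2\le\tau/2$, we have $\tau(I+A^\top A)\succeq\frac12(O^\top F^\top FO+\tau I)$. Since $\|O\|\le1$, we have $O(O^\top F^\top FO+\tau I)^{-1}O^\top\preceq(F^\top F+\tau I)^{-1}$. It follows that
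$$\eta_t\le4\ell(\nu)+4\|N_t\|^2/\tau+(\Xi^2)_{tt}\le C\delta,\qquad\|\Xi\|\le C(\sqrt\delta+1/\nu).$$
If $\nu\ge\gamma^2$, then also $\|A\|\le2$. So Lemma 4.1 applies to $W=W^{\mathcal T}$. Together with the bounds above it gives $\|W\|\le6$, $\|W\|_F\le C(\sqrt r+\sqrt{d'}/\nu)$, and
$$|v^\top\Xi'v|+\|\Xi'v\|^2+\|N^\top v\|^2/\tau\le C\delta\|v\|^2\quad\text{for }v\in\mathcal L. \tag{B.2}$$

**Step 2: the signal.** Write $\mathrm{mat}_k(V_{[k]}^\top x_{t-h})=U_kM_t+Y_t$, where
$$M_t=\mathrm{mat}_k(f_{t-h})U_{-k}^\top V_{-k},\qquad Y_t=\mathrm{mat}_k(V_{[k]}^\top e_{t-h}).$$
Let $\sum^\circ$ denote $(h_0T)^{-1}$ times the sum over the $2h_0$ blocks. Then $\hat G_k=U_kG_0U_k^\top+BU_k^\top+U_kB^\top+D$, where
$$G_0={\sum}^\circ\sum_{s,t}W_{st}M_sM_t^\top,\qquad B={\sum}^\circ\sum_{s,t}W_{st}Y_sM_t^\top,\qquad D={\sum}^\circ\sum_{s,t}W_{st}Y_sY_t^\top .$$

Within a block, let $m_u$ be the restriction of $m_{u,h}$ to the rows in $\mathcal T$, and let $\tilde m_u=m_uU_{-k}^\top V_{-k}$. The columns of both lie in $\mathcal L$, and $c\,m_um_u^\top\preceq\tilde m_u\tilde m_u^\top\preceq m_um_u^\top$. Also $u^\top G_0u=\sum^\circ\langle\tilde m_u,W\tilde m_u\rangle$.

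Put $a(u)=\sum^\circ\langle\tilde m_u,W_2\tilde m_u\rangle$. By (4.1), (B.2), (A.1) and $W_2^2\preceq4W_2$,
$$|u^\top G_0u-a(u)|\le C\delta\|u\|_\Gamma^2,\qquad{\sum}^\circ\|W\tilde m_u\|_F^2\le8a(u)+C\delta\|u\|_\Gamma^2. \tag{B.3}$$

Apply (4.2) column by column to $m_u$ and $b=\kappa\sqrt\tau\,O^{-1}\beta_{u,h}$, where $\kappa>0$. Here $Ab=\kappa F\beta_{u,h}+\tau^{-1/2}Nb$, so $\|b\|_F^2+\|Ab\|_F^2\le C\kappa^2Ts_{u,h}^2$. Moreover,
$$2\tau^{-1/2}|\langle m_u,Nb\rangle|\le\|b\|_F^2+\|N^\top m_u\|_F^2/\tau.$$
With (B.2), this gives
$$\langle m_u,W_2m_u\rangle\ge2\kappa\langle m_u,F\beta_{u,h}\rangle-C\kappa^2Ts_{u,h}^2-C\delta\|m_u\|_F^2 .$$
Over the two blocks of lag $h$, the inner products on the right add up to $Ts_{u,h}^2$ by (A.1). Taking $\kappa$ to be a small constant, we obtain $a(u)\ge c\|u\|_\Psi^2-C\delta\|u\|_\Gamma^2$. By (B.1) and (B.3),
$$G_0\succeq c\Psi_k(\nu),\qquad{\sum}^\circ\|W\tilde m_u\|_F^2\le Cu^\top G_0u. \tag{B.4}$$

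**Step 3: the noise.** Treat each block separately, conditioning on $(e_t)_{t\in\mathcal T}$. This fixes $W$. It does not affect the law of the $Y_t$, because $\mathcal T$ and $\mathcal T-h$ are disjoint.

For $v\in\mathbb R^{d_k}$, the form $\sum_{s,t}W_{st}v^\top Y_sM_t^\top u$ is linear in the noise, with coefficient norm at most $\|v\|\|W\tilde m_u\|_F$. It is bilinear in $v$ and $W\tilde m_u$, and the latter ranges over a space of dimension at most $r_k$. By Lemma E.1(a),(c), it is at most $C\sqrt{d_k}\,\|v\|\|W\tilde m_u\|_F$ for all $u$ and $v$. Summing over blocks with Cauchy–Schwarz and (B.4) gives
$$\|BG_0^{-1/2}\|^2\le Cd_k/T .$$

Since $W$ is hollow, Lemma E.1(b) applies to $\sum_{s,t}W_{st}v^\top Y_sY_t^\top v'$. For unit $v,v'$, its matrix has spectral norm at most 6. Its Frobenius norm is at most $\sqrt{d_{-k}}\|W\|_F$ in case (i) and $\sqrt{r_{-k}}\|W\|_F$ in case (ii). Hence $\|D\|\le C(\chi+d_k)/T$ by Lemma E.1(c).

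**Step 4: perturbation.** Put $H=U_kG_0^{1/2}+BG_0^{-1/2}$. Then
$$\hat G_k=HH^\top+D',\qquad D'=D-BG_0^{-1}B^\top,\qquad\|D'\|\le C(\chi+d_k)/T .$$
By (B.1) and (B.4), the singular values of $H$ are at least $c\mu_k(\nu)$. Let $P_H$ project onto its column space. Since $\|(I-P_k)H\|\le C\sqrt{d_k/T}$,
$$\|P_H-P_k\|\le C\sqrt{d_k/T}/\mu_k(\nu).$$
Weyl's inequality gives $\|(I-\hat P_k)\hat G_k\|\le\|D'\|$, so $\|(I-\hat P_k)HH^\top\|\le2\|D'\|$. Therefore
$$\|\hat P_k-P_k\|\le C\Big\{\frac{\sqrt{d_k}}{\sqrt T\mu_k(\nu)}+\frac{\chi+d_k}{T\mu_k^2(\nu)}\Big\}.$$
By (B.1), the $d_k$ in the second term is absorbed by the first term. In case (i), the bound is at most $1/2$ by (3.3). In case (ii), (3.4) gives $T\mu_k^2(\nu)\ge rr_{-k}$, so $\chi$ is absorbed as well. ∎

## Appendix C. Proof of Theorem 3.3

Let $u$ be a unit eigenvector attaining $\iota_k^2$, and fix a base point $U_k$. Put $n=d_k-r_k\ge16$. By the Varshamov–Gilbert bound, there are at least $e^{n/8}$ unit vectors $v$ orthogonal to the columns of $U_k$, with pairwise distances at least 1. For $\varphi\in(0,\pi/4]$ put
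$$U_k^v=U_k+\{(\cos\varphi-1)U_ku+v\sin\varphi\}u^\top .$$
These matrices have orthonormal columns. Applying their projections to $U_ku$ shows that the projections are at least $\sin\varphi\cos\varphi$ apart.

Let $\Omega$ be the covariance matrix of $(f_1,\dots,f_T)$, and put $G=\Omega(\Omega+I)^{-1}$ and $\mathbf U=I_T\otimes U$. At the base point the data have covariance $I+\mathbf U\Omega\mathbf U^\top$, with inverse $I-\mathbf UG\mathbf U^\top$. The determinant is the same for all hypotheses.

We have $\mathbf U^\top\mathbf U^v=I-\kappa\Pi$, where $\kappa=1-\cos\varphi$ and $\Pi=I_T\otimes J_uJ_u^\top$. So the Kullback–Leibler divergence from hypothesis $v$ to the base point is
$$\tfrac12\mathrm{tr}\,G\{\Omega-(I-\kappa\Pi)\Omega(I-\kappa\Pi)\}\le\kappa\,\mathrm{tr}\{\Pi\,\Omega(\Omega+I)^{-1}\Omega\}.$$
Assumption 2(a) gives $\Omega+I\succeq c_0I_T\otimes(\bar\Phi_0+I)$. Each diagonal block of $\Omega(\Omega+I)^{-1}\Omega$ is therefore at most $c_0^{-1}\sum_{h\in\mathbb Z}\bar\Phi_h(\bar\Phi_0+I)^{-1}\bar\Phi_h^\top$. Since $\kappa\le\sin^2\varphi$, the divergence is at most $c_0^{-1}T\iota_k^2\sin^2\varphi$.

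Take $\sin^2\varphi=\min\{1/2,\ c_0n/(32T\iota_k^2)\}$. By Fano's inequality, every test among the hypotheses has average error probability at least
$$1-\frac{n/32+\log2}{n/8}>\frac13.$$
An estimator with error below $\frac12\sin\varphi\cos\varphi$ identifies $v$. Since $n\ge d_k/2$, the theorem follows. ∎

## Appendix D. Proofs of Proposition 3.1 and the Corollaries

**Proof of Proposition 3.1.** (i) First, $s_{u,h}^2\ge\|J_u^\top\Phi_h\|_F^2/(\gamma^2+\nu)$. Second, for a unit vector $w$,
$$u^\top\mathrm{tr}_{-k}(\Phi_h)w=\mathrm{tr}\{\beta_{u,h}^\top(\Phi_0+\nu I)J_w\}\le s_{u,h}(\gamma_k^2+r_{-k}\nu)^{1/2}.$$
Thus $s_{u,h}^2\ge\|u^\top\mathrm{tr}_{-k}(\Phi_h)\|^2/(\gamma_k^2+r_{-k}\nu)$. Average both bounds over $h$ and use $w_h\le4/3$.

(ii) We have $\|J_u^\top\Phi_h\|_F=T^{-1}\|m_{u,h}^\top F_h\|_F\le\gamma\|u\|_\Gamma$, so $\lambda_k^4\le2\gamma^2\gamma_k^2$. Then (3.5) gives $T\gamma^2\ge p_k+d^*$, and hence $\nu_*\le\gamma^2+1$. So $\nu=C_0(\gamma^2+1)$ is admissible for every $\alpha$. By (i), $\mu_k^2(\nu)\ge\lambda_k^4/(4\nu)$. This gives the rate, and with (3.5) it gives (3.1).

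(iii) Let $v\in\mathbb R^r$ be a unit vector with mode-$k$ fibers $v_i$. Then $\|\Phi_0^{1/2}v\|\le\sum_i\gamma_k\|v_i\|\le\sqrt{r_{-k}}\,\gamma_k$, so $\gamma^2\le r_{-k}\gamma_k^2$. The hypothesis on the ranks gives $p_k+d^*\le(K+1)d+rr_{-k}$. Multiply out (3.5), using $\gamma^2d\le dr_{-k}\gamma_k^2$ and $rr_{-k}\le\min(dr_{-k},d_{-k}r)$. ∎

**Proof of Corollary 3.1.** Take $\nu=C_0(\gamma_*^2+1)$ in Theorem 3.2(i). Then $\mu_k^2(\nu)\ge\lambda_k^4/(4\nu)$ and $T\ell(\nu)\le\max_t\|f_t\|^2/\nu$. So (3.3) holds if
$$T\lambda_k^4\ge4C_0\big\{(y\nu+\max_t\|f_t\|^2+d/\nu)\gamma_k^2+\nu d_k+\nu\sqrt{dr}+d\big\}.$$
This follows from (3.7), because $\gamma_k^2\le\nu$, $\nu\sqrt{dr}\le d+y\nu^2$ and $y\nu^2\le2C_0^2(y\gamma_*^4+3d)$. Now apply Proposition 3.1(ii).

For (3.8), the fixed-rank assumptions give $\lambda_k\asymp\gamma_*\asymp\lambda$ with probability tending to one. Next, $T^{-1}\sum_t\|\mathcal F_t\|_F^2$ converges in probability to some $a$. For any fixed $M$, the sum over each of $M$ consecutive segments of equal length is therefore $(a/M+o_P(1))T$. Hence $\max_t\|f_t\|^2=o_P(T\lambda^2)$. With $z=\min(d_{\min},\log T)$ we have $y=o(T)$, and (3.5) and (3.7) follow from the condition in (3.8). ∎

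**Proof of Corollary 3.2.** Here $c,C$ may also depend on $c_0$. We choose $C_3$ large and then $C_4$ large. The argument applies to the full sample and, with changes only in constants, to each half.

*The factor path.* Apply the Gaussian Hanson–Wright inequality, recalled after Lemma E.1, together with Lemma E.1(c). With probability at least $1-e^{-z}$:

- the sample autocovariances of $g_t$ at lags $0,\dots,h_0$ are within $\epsilon=C\sqrt{y/T}\le1/2$ of their means in spectral norm;
- $\sum_{t\in\mathcal T}g_tg_t^\top\succeq cTI$ for each block;
- $\max_t\|g_t\|^2\le Cy$.

On this event, $T\ell(\nu)\le Cy$ for all $\nu$, and $\frac12\bar\Phi_0\preceq\Phi_0\preceq2\bar\Phi_0$. Now use $\Lambda^\top(\bar\Phi_0+\nu I)^{-1}\Lambda\preceq I$, $1-h/T\ge3/4$ and $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$. These give
$$\Psi_k(\nu)\succeq\tfrac18\bar\Psi_k(\nu)-\epsilon^2\bar\Gamma_k\quad\text{for all }\nu>0. \tag{D.1}$$

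The function $\phi(s)=s^2/(s+\nu)$ is convex. For unit $u$, Jensen's inequality gives
$$u^\top\mathcal I_{k,0}(\nu)u=\mathrm{tr}\{J_u^\top\phi(\bar\Phi_0)J_u\}\ge r_{-k}\,\phi\Big(\frac{u^\top\bar\Gamma_ku}{r_{-k}}\Big)\ge\frac{\theta_k^2}{\theta_k^2+\nu}\,u^\top\bar\Gamma_ku .$$
With Assumption 2(b) and (D.1), this shows $\Psi_k(\theta_k^2)\succeq c\bar\Gamma_k$. For any $\nu,\nu'>0$ we have $\Psi_k(\nu)\succeq\min(1,\nu'/\nu)\Psi_k(\nu')$. Hence
$$\Psi_k(\nu)\succeq c\min(1,\theta_k^2/\nu)\,\bar\Gamma_k\quad\text{for all }\nu>0. \tag{D.2}$$
Consequently $T\Psi_k(\nu)\succeq C_0(a\Gamma_k+bI)$ holds whenever the four ratios
$$\frac Ta,\qquad\frac{T\theta_k^2}{\nu a},\qquad\frac{Tr_{-k}\theta_k^2}b,\qquad\frac{Tr_{-k}\theta_k^4}{\nu b} \tag{D.3}$$
exceed a constant depending only on $K$ and $c_0$.

*The conditions of Theorem 3.2.* Put $\omega=\sqrt{dT/r}$. By (3.9),
$$T\theta_k^2\ge C_4(\omega+d_k),\qquad Tr_{-k}\theta_k^4\ge C_4^2\big(d+d_k\sqrt{dr/T}\big).$$
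From $r\le y\le\min(3d,T/r)$ we get $y\le2\omega$, $y\sqrt{dr/T}\le\omega$, $\sqrt{dr}\le\omega$ and $r\le\sqrt T$.

For (3.3), take $\nu=\alpha_0$, $a=Cy+d/\nu^2$ and $b=d_k+\sqrt{dr}+d/\nu$. Then
$$a\le Cy+T/C_3^2,\qquad\nu a\le CC_3\omega,\qquad b\le d_k+2\omega,\qquad\nu b\le4C_3\big(d+d_k\sqrt{dr/T}\big).$$
For (3.4), take $\nu=C_3$, $a=Cy$ and $b=p_k\le\min(d_k+2r_{-k}\omega,\ 2d)$. In both cases the ratios (D.3) are large.

*Part (i).* We have $\min(1,\theta_k^2)\ge y/T$. So (D.2) gives $\epsilon^2\bar\Gamma_k\preceq C\Psi_k(1)$, and (D.1) then gives $\Psi_k(1)\succeq c\bar\Psi_k(1)$. Thus $\mu_k^2(C_3)\ge c\iota_k^2/C_3$. Given the factors, $V$ is independent of the noise in the second half. The two parts of Theorem 3.2 now give the claim.

*Part (ii).* Take $\nu=\alpha$. Now $p_k\le2d^*$, so $\nu\ge C_0\nu_*$. Also $d^*\le Kd$, since $r_j\le r_{-k}\le d_k$ for $k\ne j$. For (3.1), take $a=d^*/\nu\le T/C_3$ and $b=3d^*$. The ratios (D.3) are large because
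$$T\theta_k^2\ge C_4d^*,\qquad Tr_{-k}\theta_k^4\ge C_4^2\max(d,\ d^{*2}/T).$$
If $d^*\le T$, then $\nu\le2C_3$ and $\Psi_k(\nu)\succeq\Psi_k(1)/(2C_3)$. If $d^*>T$, then $\theta_k^2\ge\nu$ and $\Psi_k(\nu)\succeq c\bar\Gamma_k\succeq c\bar\Psi_k(1)$. In both cases $\mu_k^2(\nu)\ge c\iota_k^2/C_3$. Theorems 3.2(i) and 3.1 finish the proof. ∎

## Appendix E. Technical Lemmas

**Lemma E.1.** *Let $a_1,\dots,a_n$ be independent vectors with $\mathbb E\exp(v^\top a_t)\le\exp(\|v\|^2/2)$ for all $v$. For $x\ge1$, each of (a) and (b) holds with probability at least $1-2e^{-x}$.*

*(a) For fixed $v_t$, $|\sum_tv_t^\top a_t|\le(2x\sum_t\|v_t\|^2)^{1/2}$.*

*(b) For a fixed block matrix $B$ with zero diagonal blocks, $|\sum_{s\ne t}a_s^\top B_{st}a_t|\le C(\sqrt x\|B\|_F+x\|B\|)$.*

*(c) Consider multilinear forms in at most $2K+2$ arguments from normed spaces of total dimension $D$. There is a set of at most $e^{CD}$ points in the product of the unit balls on which every such form attains, in absolute value, at least half of its supremum. Hence (a) and (b) apply uniformly over the unit balls with $x$ replaced by $C(x+D)$.*

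The moment condition is preserved by linear maps of norm at most one. Increasing $x$ by a constant absorbs any constant factor in the exceptional probability. We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $g$ and any $B$, the bound in (b) holds for $|g^\top Bg-\mathrm{tr}B|$.

*Proof.* Part (a) is the Chernoff bound.

Part (b) follows the decoupling argument of Rudelson and Vershynin. The sum is four times the average, over subsets $S$ of $\{1,\dots,n\}$, of $a_S^\top B_{S,S^c}a_{S^c}$. Let $g$ be a standard Gaussian vector. For $|\theta|\|B\|\le1/2$, two uses of the moment condition give
$$\mathbb Ee^{\theta a_S^\top B_{S,S^c}a_{S^c}}\le\mathbb Ee^{\theta g^\top B_{S,S^c}a_{S^c}}\le\mathbb Ee^{\theta^2\|B_{S,S^c}^\top g\|^2/2}\le e^{\theta^2\|B\|_F^2}.$$
Jensen's inequality and the Chernoff bound give (b).

For (c), let $M$ be the number of arguments and take a $1/(2M)$-net of each unit ball. The product of the nets has at most $(1+4M)^D$ points. Moving the arguments to the nets one at a time changes the value by at most half of the supremum. ∎

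**Proof of Lemma 4.1.** Let $\ell_t=\{A(I+A^\top A)^{-1}A^\top\}_{tt}$ and let $\xi_t$ be the $t$th column of $\Xi$, so that $\eta_t=\ell_t+\|\xi_t\|^2$. For diagonal $\Delta$ with $|\Delta_{tt}|\le4\eta_t$ we have $\|\Xi'\|\le1/2$. Put $Q=I+\Xi'+AA^\top\succ0$.

We use the identity $1/(Q^{-1})_{tt}=\min\{v^\top Qv:v_t=1\}$. For such $v$, let $w$ be $v$ with its $t$th entry set to zero. Then
$$v^\top Qv=1+\Delta_{tt}+2w^\top\xi_t+w^\top(I+\Xi')w+\|A^\top v\|^2 .$$
The sum of the last three terms is at least $-2\|\xi_t\|^2$. It is at most $2\|\xi_t\|^2+2(\|w\|^2+\|A^\top v\|^2)$. The same identity, applied to $I+AA^\top$, shows that the minimum of $\|w\|^2+\|A^\top v\|^2$ is $\ell_t/(1-\ell_t)$. Therefore
$$\big|1+\Delta_{tt}-1/(Q^{-1})_{tt}\big|\le4\eta_t .$$

So the continuous map $\Delta\mapsto\mathrm{diag}\{1+\Delta_{tt}-1/(Q^{-1})_{tt}\}$ sends the box $\{|\Delta_{tt}|\le4\eta_t\}$ into itself. By Brouwer's theorem it has a fixed point, at which $(Q^{-1})_{tt}=1$ for all $t$. The matrix $I-Q^{-1}$ is then hollow and feasible. The gradient of the objective there is $-\Delta$, which is orthogonal to all hollow matrices. By strict concavity, $W=I-Q^{-1}$.

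Put $M=(I+\Xi')^{-1}\preceq2I$. The Woodbury identity gives $W=W_1+W_2$ with
$$W_1=I-M=M\Xi'=\Xi'-\Xi'M\Xi',\qquad W_2=M-Q^{-1}=MA(I+A^\top MA)^{-1}A^\top M .$$
This proves (4.1) and $0\preceq W_2\preceq2I$. For any $b$,
$$v^\top W_2v\ge2v^\top MAb-b^\top(I+A^\top MA)b\ge2v^\top Ab-2(W_1v)^\top Ab-\|b\|^2-2\|Ab\|^2 .$$
Since $2(W_1v)^\top Ab\le4\|\Xi'v\|^2+\|Ab\|^2$, (4.2) follows.

If instead $\|A\|\le2$ and $W=\mathrm{off}(AA^\top+\Xi)$, take $\Delta=-\mathrm{diag}(AA^\top)$, $W_1=\Xi'$ and $W_2=AA^\top$. Then $|\Delta_{tt}|\le5\ell_t$ and (4.1) is immediate. Also (4.2) follows from $\|A^\top v-b\|^2\ge0$.

In both cases $W_2$ has rank at most $r$, and
$$\|\Delta\|_F^2\le25\sum_t\eta_t^2\le2.5\,(r+\|\Xi\|_F^2).$$
The norm bounds follow from $\|W\|\le2\|\Xi'\|+4$ and $\|W\|_F\le2\|\Xi'\|_F+4\sqrt r$. ∎
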